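# An Elementary Derivation of the Semi-Closed Form Relay Beamformer for Interference Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the design of amplify-and-forward relay beamformers that minimize the largest interference in a neighboring cell under per-relay power and SNR constraints. Ramezani-Kebrya *et al.* expressed the optimal beamformers through the optimal Lagrange multipliers when all SNR multipliers are positive. We give a short, self-contained proof of their formula. Like the original proof, it needs certain weighting matrices to be nonsingular, which is automatic when the relay-destination gains are nonzero. We perturb a dual optimum along a line segment and obtain one inequality, from which feasibility and optimality are both read off. No convex reformulation, strong duality theorem, constraint qualification, or uplink-downlink duality is used. The same inequality shows that the duality gap is zero, with no condition on the multipliers. For singular weighting matrices, we prove the formula up to a null vector and show by example that this vector cannot always be dropped.**

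## I. Introduction

Relays that cooperate to serve their own cell also cause interference in adjacent cells. Ramezani-Kebrya, Dong, Liang, Boudreau, and Casselman [1] proposed choosing the relay beamweights to minimize the largest such interference, subject to power budgets and SNR targets. This problem is non-convex. Nevertheless, their main result [1, Theorem 1] gives the optimal beamweights explicitly in terms of the solution of a small semi-definite program (SDP). The design is developed further in [2].

Results of this type have been proved in several ways. The proof in [1], like the relay analysis in [3], builds on the downlink techniques of [4], [5]. It first obtains strong duality from a second-order cone program (SOCP). It then rewrites the dual constraints, reverses them by a monotonicity argument, and solves an equivalent receive beamforming problem. The shortest derivation known to us is given for the downlink in [6], where the beamformer is read off from the Karush-Kuhn-Tucker (KKT) conditions. These conditions are justified by an SOCP reformulation, Slater's condition, convex duality, and a change of multipliers cited from [5]. For a related problem, the authors of [7] use a tight semi-definite relaxation and the differentiability of a partial dual function, under strict feasibility. All of these arguments relate the primal and dual problems through an auxiliary convex program.

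In this work, we show that the auxiliary program is unnecessary. If the vectors given by the formula violated a constraint, then the multipliers could be improved. Making this precise takes only the compactness of the unit sphere and a one-line weak duality inequality. Strong duality then follows from the argument instead of being an input to it. The proof applies to every dual optimum with positive SNR multipliers and nonsingular weighting matrices. Feasibility of the primal problem, strict or otherwise, is not assumed.

The ingredients are classical. That a dual maximizer with an essentially unique Lagrangian minimizer yields a primal solution is a standard principle [8]. It appears for quadratic programs in [9] and is closely related to the differentiability result of [7]. Our compactness step is the usual argument for Finsler's lemma [10], [11], and (14) below is the stationarity calculation of [6]. Our contribution is to combine these ideas into a proof that relies on no outside result.

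Section II states the problem, and Section III derives the solution and strong duality. Section IV gives the example, and Section V concludes.

*Notation:* The superscripts $T$, $H$, $*$, and $\dagger$ stand for transpose, conjugate transpose, conjugate, and pseudo-inverse, and $\odot$ is the entrywise product. The relations $\succeq$ and $\succ$ are entrywise for real vectors and refer to the semi-definite order for Hermitian matrices.

## II. System Model and Problem Formulation

### A. System Model

As in [1], $N$ single-antenna relays serve $M$ source-destination pairs on orthogonal subchannels. For pair $m$, let $\mathbf h_m,\mathbf g_m,\tilde{\mathbf g}_m\in\mathbb C^N$ be the channels from the source to the relays, from the relays to the destination, and from the relays to the receiver in the neighboring cell. The source power $P_0$, the relay noise variance $\sigma_r^2$, and the destination noise variance $\sigma^2$ are positive. Define

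$$\mathbf f_m\triangleq(\mathbf g_m\odot\mathbf h_m)^*,\qquad \tilde{\mathbf f}_m\triangleq(\tilde{\mathbf g}_m\odot\mathbf h_m)^*,\qquad \mathbf G_m\triangleq\sigma_r^2\,\mathrm{diag}(|g_{m,i}|^2),$$

$$\tilde{\mathbf B}_m\triangleq P_0\tilde{\mathbf f}_m\tilde{\mathbf f}_m^H+\sigma_r^2\,\mathrm{diag}(|\tilde g_{m,i}|^2),\qquad \mathbf R_m\triangleq\mathrm{diag}(P_0|h_{m,i}|^2+\sigma_r^2).$$

We absorb the conjugation into $\mathbf f_m$, so that the matrix $\mathbf F_m$ of [1] is $\mathbf f_m\mathbf f_m^H$. Note that $\mathbf G_m,\tilde{\mathbf B}_m\succeq0$ and $\mathbf R_m\succ0$.

Let $\mathbf w=(\mathbf w_1,\dots,\mathbf w_M)$ collect the beamforming vectors. The SNR of pair $m$ is

$$\mathrm{SNR}_m=\frac{P_0|\mathbf f_m^H\mathbf w_m|^2}{\mathbf w_m^H\mathbf G_m\mathbf w_m+\sigma^2}. \tag{1}$$

The interference on subchannel $m$ and the power of relay $i$ are

$$\mathcal I_m(\mathbf w)\triangleq\mathbf w_m^H\tilde{\mathbf B}_m\mathbf w_m,\qquad p_i(\mathbf w)\triangleq\sum_{m}[\mathbf R_m]_{i,i}|w_{m,i}|^2. \tag{2}$$

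### B. Problem Formulation

For a power budget $P_r>0$ and SNR targets $\gamma_m>0$, the problem of [1] is

$$\min_{\mathbf w,\theta}\ \theta \tag{3}$$

$$\text{subject to }\ \mathcal I_m(\mathbf w)\le\theta,\quad m=1,\dots,M, \tag{4}$$

$$p_i(\mathbf w)\le P_r,\quad i=1,\dots,N, \tag{5}$$

$$\mathbf w_m^H\mathbf T_m\mathbf w_m\ge\sigma^2,\quad m=1,\dots,M, \tag{6}$$

where (6) restates $\mathrm{SNR}_m\ge\gamma_m$ using

$$\mathbf T_m\triangleq\frac{P_0}{\gamma_m}\mathbf f_m\mathbf f_m^H-\mathbf G_m. \tag{7}$$

We take $\mathbf f_m\ne\mathbf 0$ for all $m$. Otherwise (3) is infeasible and the dual problem below is unbounded.

## III. Solving the Min-Max Interference Problem

### A. Weak Duality

Let $\mathbf x=(\boldsymbol\alpha,\boldsymbol\lambda,\boldsymbol\mu)$ collect the multipliers of (6), (5), and (4), in that order. With $\mathbf D_{\boldsymbol\lambda}\triangleq\mathrm{diag}(\lambda_1,\dots,\lambda_N)$, define

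$$\mathbf K_m(\mathbf x)\triangleq\mathbf R_m\mathbf D_{\boldsymbol\lambda}+\mu_m\tilde{\mathbf B}_m+\alpha_m\mathbf G_m, \tag{8}$$

$$\mathbf S_m(\mathbf x)\triangleq\mathbf K_m(\mathbf x)-\frac{\alpha_mP_0}{\gamma_m}\mathbf f_m\mathbf f_m^H=\mathbf R_m\mathbf D_{\boldsymbol\lambda}+\mu_m\tilde{\mathbf B}_m-\alpha_m\mathbf T_m. \tag{9}$$

The dual problem considered in [1] is the SDP

$$\max_{\mathbf x}\ d(\mathbf x)\triangleq\sigma^2\sum_m\alpha_m-P_r\sum_i\lambda_i \tag{10}$$

$$\text{subject to }\ \mathbf S_m(\mathbf x)\succeq0,\quad m=1,\dots,M, \tag{11}$$

$$\mathbf x\succeq\mathbf 0,\quad \sum_m\mu_m\le1. \tag{12}$$

Both $d$ and $\mathbf S_m$ are linear in $\mathbf x$. If $(\mathbf w,\theta)$ is feasible for (3) and $\mathbf x$ is feasible for (10), then $\theta\ge0$ and

$$\begin{aligned}\theta&\ge\sum_m\mu_m\mathcal I_m(\mathbf w)+\sum_i\lambda_i\big(p_i(\mathbf w)-P_r\big)+\sum_m\alpha_m\big(\sigma^2-\mathbf w_m^H\mathbf T_m\mathbf w_m\big)\\&=d(\mathbf x)+\sum_m\mathbf w_m^H\mathbf S_m(\mathbf x)\mathbf w_m\ \ge\ d(\mathbf x).\end{aligned} \tag{13}$$

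We also note from (9) that

$$\mathbf S_m(\mathbf x)\mathbf u=\mathbf 0\quad\Longrightarrow\quad\mathbf K_m(\mathbf x)\mathbf u\ \text{ is a multiple of }\mathbf f_m. \tag{14}$$

### B. The Semi-Closed Form Solution

Given multipliers $\mathbf x^o$, write $\mathbf K_m^o\triangleq\mathbf K_m(\mathbf x^o)$. The beamforming vectors of [1] are

$$\mathbf w_m^o=\zeta_m{\mathbf K_m^o}^\dagger\mathbf f_m, \tag{15}$$

$$\zeta_m\triangleq\sigma\Big[\frac{P_0}{\gamma_m}\big|\mathbf f_m^H{\mathbf K_m^o}^\dagger\mathbf f_m\big|^2-\mathbf f_m^H{\mathbf K_m^o}^\dagger\mathbf G_m{\mathbf K_m^o}^\dagger\mathbf f_m\Big]^{-\frac12}. \tag{16}$$

The following lemma contains the main step. Theorem 1 needs only the case $\Lambda=\mathbb R_+^N$. Other sets $\Lambda$ are used in Section III-C.

*Lemma 1:* Let $\Lambda\subseteq\mathbb R_+^N$ be a convex set containing a vector with positive entries. Suppose that $\mathbf x^o$ maximizes $d$ subject to (11), (12), and $\boldsymbol\lambda\in\Lambda$, and that $\mathbf K_m^o\succ0$ for all $m$. Then the bracket in (16) is positive, $\mathbf w^o$ meets (6) with equality, and

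$$\mathcal I_l(\mathbf w^o)+\sum_i\lambda_i\big(p_i(\mathbf w^o)-P_r\big)\le d(\mathbf x^o) \tag{17}$$

for every $l\in\{1,\dots,M\}$ and every $\boldsymbol\lambda\in\Lambda$ with $\boldsymbol\lambda\succ\mathbf 0$.

*Proof:* Let $\mathbf v_m\triangleq(\mathbf K_m^o)^{-1}\mathbf f_m\neq\mathbf 0$. We first show that every $\mathbf x$ satisfying (12) and $\boldsymbol\lambda\in\Lambda$ has the property

$$\mathbf v_m^H\mathbf S_m(\mathbf x)\mathbf v_m>0\ \text{ for all }m\quad\Longrightarrow\quad d(\mathbf x)\le d(\mathbf x^o). \tag{18}$$

Suppose that $d(\mathbf x)>d(\mathbf x^o)$. For $0<t\le1$, the point $(1-t)\mathbf x^o+t\mathbf x$ has a larger objective than $\mathbf x^o$, so it must violate (11). By compactness, there are an index $m$, numbers $t_k\downarrow0$, and unit vectors $\mathbf u_k\to\mathbf u$ such that

$$(1-t_k)\,\mathbf u_k^H\mathbf S_m(\mathbf x^o)\mathbf u_k+t_k\,\mathbf u_k^H\mathbf S_m(\mathbf x)\mathbf u_k<0.$$

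The first term is nonnegative, so the second is negative, and hence $\mathbf u^H\mathbf S_m(\mathbf x)\mathbf u\le0$. Letting $k\to\infty$ in the display also gives $\mathbf u^H\mathbf S_m(\mathbf x^o)\mathbf u\le0$. Since $\mathbf S_m(\mathbf x^o)\succeq0$, this means $\mathbf S_m(\mathbf x^o)\mathbf u=\mathbf 0$. By (14), $\mathbf u$ is a nonzero multiple of $\mathbf v_m$. Thus $\mathbf v_m^H\mathbf S_m(\mathbf x)\mathbf v_m\le0$, which proves (18).

Now fix $l$ and $\boldsymbol\lambda$ as in the statement, and let $\boldsymbol\mu$ be the $l$-th unit vector. Put

$$a_m\triangleq\mathbf v_m^H(\mathbf R_m\mathbf D_{\boldsymbol\lambda}+\mu_m\tilde{\mathbf B}_m)\mathbf v_m>0,\qquad \tau_m\triangleq\mathbf v_m^H\mathbf T_m\mathbf v_m,$$

and note that $\tau_m$ is the bracket in (16). By (9) and (18),

$$\sigma^2\sum_m\alpha_m-P_r\sum_i\lambda_i\le d(\mathbf x^o)\quad\text{whenever }\alpha_m\ge0\text{ and }\alpha_m\tau_m<a_m\text{ for all }m. \tag{19}$$

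If some $\tau_m\le0$, then that $\alpha_m$ could be arbitrarily large in (19), with the others zero, which is impossible. Hence $\tau_m>0$ and $\zeta_m^2=\sigma^2/\tau_m$, so $\mathbf w^o$ meets (6) with equality. Finally, let $\alpha_m\uparrow a_m/\tau_m$ for all $m$. Then $\sigma^2\sum_m\alpha_m$ tends to

$$\sum_m\zeta_m^2a_m=\mathcal I_l(\mathbf w^o)+\sum_i\lambda_ip_i(\mathbf w^o),$$

and (19) becomes (17). ■

*Theorem 1:* Let $\mathbf x^o$ be any optimal solution of (10) with $\boldsymbol\alpha^o\succ\mathbf 0$. Suppose that $\mathbf K_m^o\succ0$ for all $m$, as is automatic when all $g_{m,i}\ne0$. Then the vectors (15) are well defined and solve (3), and the optimal value is $d(\mathbf x^o)$. The solution is unique up to a phase rotation of each $\mathbf w_m^o$.

*Proof:* See Appendix A. ■

This is [1, Theorem 1]. The proof in [1] begins by inferring $\mathbf K_m^o\succ0$ from $\boldsymbol\alpha^o\succ\mathbf 0$. That inference is valid for nonzero gains $g_{m,i}$, since then $\mathbf K_m^o\succeq\alpha_m^o\mathbf G_m\succ0$. We state the condition explicitly because the formula can fail without it, as shown in Section IV.

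### C. Strong Duality

Lemma 1 also yields [1, Proposition 1]. Here we impose no condition on the multipliers, allow zero gains, and do not assume that the dual optimum is attained.

*Proposition 1:* Let $d^o$ be the supremum in (10). If $d^o=\infty$, then (3) is infeasible. Otherwise, (3) has an optimal solution, and its optimal value is $d^o$.

*Proof:* See Appendix B. ■

### D. The Singular Case

When some gains $g_{m,i}$ vanish, $\mathbf K_m^o$ may be singular. The formula then holds in the following form.

*Proposition 2:* Let $\mathbf x^o$ be any optimal solution of (10) with $\boldsymbol\alpha^o\succ\mathbf 0$. Then the vectors (15) are well defined, (3) has an optimal solution, and every optimal solution has the form $\mathbf w_m=e^{j\phi_m}\mathbf w_m^o+\mathbf z_m$, where $\phi_m$ is real and $\mathbf K_m^o\mathbf z_m=\mathbf 0$.

*Proof:* By Proposition 1, an optimal $\mathbf w$ exists, and any such $\mathbf w$ gives equality throughout (13) at $\mathbf x^o$. Hence $\mathbf S_m(\mathbf x^o)\mathbf w_m=\mathbf 0$ and $\mathbf w_m^H\mathbf T_m\mathbf w_m=\sigma^2$. It follows that $\mathbf K_m^o\mathbf w_m=\beta_m\mathbf f_m$, where $\beta_m=\frac{\alpha_m^oP_0}{\gamma_m}\mathbf f_m^H\mathbf w_m\ne0$. Thus $\mathbf w_m=\beta_m{\mathbf K_m^o}^\dagger\mathbf f_m+\mathbf z_m$ with $\mathbf K_m^o\mathbf z_m=\mathbf 0$.

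Since $\mathbf f_m$ is in the range of $\mathbf K_m^o$, we have $\mathbf f_m^H\mathbf z_m=0$. Since $\mathbf K_m^o\succeq\alpha_m^o\mathbf G_m$, we have $\mathbf G_m\mathbf z_m=\mathbf 0$. Therefore $\mathbf T_m\mathbf z_m=\mathbf 0$, and $\sigma^2$ equals $|\beta_m|^2$ times the bracket in (16). So the bracket is positive and $|\beta_m|=\zeta_m$. ■

## IV. Numerical Example

We show that $\mathbf z_m$ in Proposition 2 cannot always be taken to be zero. Set $M=N=2$, $P_0=\sigma_r^2=\sigma^2=1$, $P_r=2$, $\gamma_1=\gamma_2=\frac12$, and $h_{m,i}=1$ for all $m,i$. Let

$$\mathbf g_1=[0,2]^T,\quad\mathbf g_2=[1,0]^T,\quad\tilde{\mathbf g}_1=[0,\sqrt3]^T,\quad\tilde{\mathbf g}_2=[1,1]^T.$$

Then $\mathbf R_m=2\mathbf I$, $\mathbf T_1=\mathrm{diag}(0,4)$, $\mathbf T_2=\mathrm{diag}(1,0)$, $\tilde{\mathbf B}_1=\mathrm{diag}(0,6)$, and $\tilde{\mathbf B}_2=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$.

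The vectors $\mathbf w_1=[0,\frac12]^T$ and $\mathbf w_2=[1,-\frac12]^T$ meet (6), use relay powers $2$ and $1$, and give $\mathcal I_1=\mathcal I_2=\frac32$. The multipliers $\boldsymbol\alpha^o=[\frac32,2]^T$ and $\boldsymbol\lambda^o=\boldsymbol\mu^o=[1,0]^T$ give $\mathbf S_1=\mathrm{diag}(2,0)$, $\mathbf S_2=\mathbf 0$, and $d(\mathbf x^o)=\frac32$. By (13), both points are optimal.

However, $\mathbf K_2^o=\mathrm{diag}(4,0)$, so (15) returns $\mathbf w_2^o=[1,0]^T$, whose interference is $2>\frac32$. Relay 2 cannot reach destination 2, but it can cancel part of the interference caused by relay 1. The pseudo-inverse discards this contribution.

## V. Conclusion

We have derived the semi-closed form relay beamformer of [1] directly from the optimality of the multipliers, for positive SNR multipliers and nonsingular $\mathbf K_m^o$. A single perturbation argument replaces the conic reformulation, convex duality theory, and the receive beamforming problem. The same argument gives a zero duality gap without a constraint qualification. For singular $\mathbf K_m^o$, the formula holds up to a null vector, which is sometimes necessary.

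## Appendix A: Proof of Theorem 1

Apply Lemma 1 with $\Lambda=\mathbb R_+^N$. Then $\mathbf w^o$ is well defined and satisfies (6). Letting one $\lambda_i\to\infty$ in (17) gives $p_i(\mathbf w^o)\le P_r$. Letting $\boldsymbol\lambda\to\mathbf 0$ gives $\mathcal I_l(\mathbf w^o)\le d(\mathbf x^o)$ for every $l$. Hence $(\mathbf w^o,d(\mathbf x^o))$ is feasible for (3), and it is optimal by (13).

Any optimal $\mathbf w$ now gives equality throughout (13) at $\mathbf x^o$. Thus $\mathbf S_m(\mathbf x^o)\mathbf w_m=\mathbf 0$, and by (14), $\mathbf w_m$ is a multiple of $\mathbf w_m^o$. Since $\alpha_m^o>0$, we also have $\mathbf w_m^H\mathbf T_m\mathbf w_m=\sigma^2$, so the multiple has modulus one. ■

## Appendix B: Proof of Proposition 1

By (13), every feasible $\theta$ satisfies $\theta\ge d^o$. It therefore suffices to find a feasible point with $\theta=d^o$ when $d^o<\infty$.

For an integer $n\ge1$, take $\Lambda=[1/n,n]^N$. The set of dual feasible points with $\boldsymbol\lambda\in\Lambda$ is closed, and it is nonempty since $\boldsymbol\alpha=\mathbf 0$ is allowed. It is bounded because $\sigma^2\sum_m\alpha_m\le d^o+nNP_r$. Hence $d$ has a maximizer on this set, at which $\mathbf K_m\succeq\mathbf R_m/n\succ0$.

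Lemma 1 gives vectors $\mathbf w^{(n)}$ that satisfy (6), as well as (17) with $d^o$ on the right. Apply (17) first with all entries of $\boldsymbol\lambda$ equal to $1/n$, and then with the $i$-th entry raised to $n$. Dropping nonnegative terms from the left side, we obtain

$$\mathcal I_l(\mathbf w^{(n)})\le d^o+\frac{NP_r}{n},\qquad p_i(\mathbf w^{(n)})\le P_r+\frac{d^o}{n}+\frac{NP_r}{n^2}$$

for all $l$ and $i$. Since $\mathbf R_m\succ0$, the sequence $\mathbf w^{(n)}$ is bounded. Any of its limit points satisfies (4)–(6) with $\theta=d^o$. ■
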